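\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tail}{tail}
\newcommand{\zip}{z_{\mathrm{IP}}}
\newcommand{\zlp}{z_{\mathrm{LP}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}

\title{Feasible Solutions under a Bounded Integrality Gap:\\ Nearly tight bounds on the rounds of black-box LP calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The DomToIP algorithm of Carr, Haddadan and Phillips finds a feasible solution of any $n$-variable binary program whose integrality gap, taken over all nonnegative costs, is finite. It solves up to $n$ linear programs (LPs), one after another. We determine how far this sequence can be shortened by solving LPs in parallel. The relaxation is a black box that exactly optimizes any linear objective with any variables fixed to $0$ or $1$; other constraints cannot be added. Suppose the gap is at most $1+\eps$, where $0<\eps\le1$, and a round consists of $q\ge n$ calls. For deterministic algorithms, $\Theta(1+n/\log(q/\eps))$ rounds are necessary and sufficient. So for polynomial $q$, DomToIP is within a logarithmic factor of the best deterministic algorithm even when the gap is $1+1/\mathrm{poly}(n)$. Randomized algorithms need $\Omega(\sqrt{\eps n/\log q}/\log n)$ rounds, and we give one that takes $O(\log^2 n+\sqrt{\eps n}\log^3 n)$ expected rounds with $q=n^3$. The lower bounds use no complexity assumption.
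\end{abstract}

\section{Introduction}

This paper is about the work needed to obtain a feasible solution of a binary integer program (IP) from its linear-programming (LP) relaxation. Many general heuristics go about this in the same way. They solve an LP, change the objective or fix some variables, and solve again. Diving heuristics and the feasibility pump \cite{FGL} are examples. Each LP waits for the one before it, so it is not clear how much such a method can gain from many processors.

The quality of the relaxation should matter. If the relaxation is integral, one LP is enough. If nothing is known about it, finding a feasible solution is NP-hard. Carr, Haddadan and Phillips \cite{CHP} identified a large tractable class between these extremes, namely the binary programs with a finite integrality gap. We show how the number of parallel rounds depends on the gap throughout this class.

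We now make this precise. An instance is a nonempty rational polytope $P\subseteq[0,1]^n$, and its feasible solutions form the set $S=P\cap\{0,1\}^n$. Let $\zlp(c)=\min_{x\in P}cx$ and $\zip(c)=\min_{z\in S}cz$. For $X\subseteq[n]$ we write $\chi^X$ for the incidence vector and $c(X)$ for $c\chi^X$. A minimum over the empty set is $\infty$.

\begin{definition}
An instance has \emph{integrality gap at most $g$} if $\zip(c)\le g\,\zlp(c)$ for every $c\ge0$.
\end{definition}

\begin{thm}[Carr, Haddadan, Phillips \cite{CHP}]
If the integrality gap is finite, the deterministic algorithm DomToIP finds a point of $S$ by solving a sequence of at most $n$ LPs.
\end{thm}

DomToIP is also the last stage of their Fractional Decomposition Tree (FDT) algorithm, and they suggest parallelism as a way to speed up FDT. Each LP of DomToIP, and each LP of the basic feasibility pump on a binary program, has the following form.

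\begin{definition}
An \emph{LP call} consists of an objective $c\in\mathbb{Q}^n$, with entries of any sign, and disjoint sets $J_0,J_1\subseteq[n]$. The answer is the lexicographically smallest optimal solution of
\[
\min\{cx:\ x\in P,\ x_v=0\text{ for }v\in J_0,\ x_v=1\text{ for }v\in J_1\},
\]
or a report that this LP is infeasible. A \emph{round} is a set of at most $q$ calls, chosen using only the answers from earlier rounds.
\end{definition}

An algorithm knows $n$ and a bound on the gap, and it sees $P$ only through LP calls. In the lower bounds its other computation is unlimited, and $P$ may have exponentially many facets. We ask for the least number of rounds in which it can find a point of $S$.

\subsection{Algorithms and Lower Bounds}

Throughout, $q\ge n\ge2$ and $0<\eps\le1$. All implied constants are absolute. Our first theorem says that with polynomial $q$ and $1/\eps$, a deterministic algorithm can save only a logarithmic factor over DomToIP.

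\begin{thm}\label{det}
For a deterministic algorithm to find a point of $S$ on every instance with gap at most $1+\eps$, it is necessary and sufficient to use $\Theta(1+n/\log(q/\eps))$ rounds of $q$ LP calls.
\end{thm}

A randomized algorithm can make much better use of a small gap.

\begin{thm}\label{upper}
On instances with gap at most $1+\eps$, a randomized algorithm finds a point of $S$ in $O(\log^2n+\sqrt{\eps n}\,\log^3n)$ expected rounds of $n^3$ LP calls.
\end{thm}

Our main result is that this dependence on $\eps$ and $n$ is optimal up to logarithmic factors.

\begin{thm}\label{lower}
Suppose a randomized algorithm finds a point of $S$ with probability at least $1/2$ on every instance with gap at most $1+\eps$. Then it uses
\[
\Omega\left(1+\frac{1}{\log n}\sqrt{\frac{\eps n}{\log q}}\right)
\]
rounds of $q$ LP calls.
\end{thm}

Section~\ref{sec:alg} also notes that $O(\sqrt n)$ expected rounds suffice for any finite gap. So for every finite $g\ge1$ and polynomial $q\ge n^3$, the randomized round complexity is $1+\sqrt{(1-1/g)\,n}$, up to factors polylogarithmic in $n$.

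The proof of Theorem~\ref{lower} runs as follows. We draw $r$ independent families of random sets, and a feasible solution is a union of one set from each family. The families grow with their index, so a later family has more freedom to avoid expensive variables. The relaxation contains the feasible solutions together with fractional points that we call \emph{decoys}. A decoy of level $l$ depends only on the first $l$ families. Decoys must be expensive enough that the gap stays below $1+\eps$ for every cost vector. They must also be cheap enough that a call in round $i$ is answered by a decoy of level at most $i$. Once both conditions hold, the algorithm learns at most one family per round.

\subsection{Earlier work on parallel search}

The closest earlier work is that of Karp, Upfal and Wigderson \cite{KUW} on independence systems. With independence tests, they find a maximal independent set in $O(\sqrt n)$ expected rounds. For polynomially many tests per round, they prove a randomized lower bound of order $n^{1/3}$ and a deterministic one of order $n$, up to logarithmic factors. They also show that randomization and an exact rank oracle bring the number of rounds down to polylogarithmic. Our use of random prefixes in Section~\ref{sec:alg} comes from their algorithms, and our adversary in Section~\ref{sec:det} is in the spirit of their deterministic bounds.

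An LP call can perform an independence test (see Lemma~\ref{face}), but it is far more powerful. For any independence system, the complements of the maximal independent sets span an integral polytope, and one LP call on that polytope solves the search problem. Lower bounds for independence tests therefore do not carry over to our model. In the other direction, the isolation lemma \cite{MVV} gives a constant expected number of rounds when $\eps$ is below a small multiple of $1/n^2$. Theorem~\ref{upper} gives polylogarithmically many rounds up to $\eps=1/n$. We know of no earlier lower bound on rounds of LP calls in terms of the integrality gap. Feige and Jozeph \cite{FJ} prove a limitation of a different kind: under a complexity assumption, some relaxations have no efficient rounding that matches their gap.

Revealing one layer of an instance per round is a standard plan for parallel lower bounds \cite{KUW,Nem,CCK}. Our decoys are built from conditional means over rare events, as are Ulam floating bodies \cite{HSW} and conditional value-at-risk \cite{RU}.

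\subsection{Contribution summary}
In the model of LP calls defined above:
\begin{itemize}
\item We find the deterministic round complexity up to a constant factor (Sections~\ref{sec:alg} and~\ref{sec:det}).
\item We give a randomized algorithm that becomes faster as the gap approaches $1$ (Section~\ref{sec:alg}).
\item We construct relaxations with gap at most $1+\eps$ which show that this algorithm is optimal up to logarithmic factors for polynomial $q$ (Section~\ref{sec:rand}).
\end{itemize}

\section{Finding a Feasible Solution in Few Rounds}\label{sec:alg}

In this section we prove the upper bounds. For $X\subseteq[n]$ let $P_X=\{x\in P:x_v=0\text{ for }v\in X\}$, and call $X$ \emph{free} if $P_X\ne\emptyset$. Subsets of free sets are free, and one call tests whether a set is free. Parts (i) and (ii) of the next lemma are the principle behind DomToIP \cite{CHP}.

\begin{lemma}\label{face}
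Let $P$ have gap at most $g$, and let $X$ be free.
(i) The face $P_X$ has gap at most $g$.
(ii) If $X$ is a maximal free set, then $\chi^{[n]\setminus X}\in S$.
(iii) Let $g=1+\eps$ and let $c\ge0$ be integral. If the LP optimum over $P_X$ is less than $1/\eps$, then its ceiling is the integer optimum over $P_X$.
\end{lemma}
\begin{proof}
Let $x$ minimize $c\ge0$ over $P_X$, and take $M>g\,cx$. Some $z\in S$ satisfies $(c+M\chi^X)z\le g\,cx$. This $z$ vanishes on $X$, which proves (i). Its zero set is free and contains $X$, which proves (ii). In (iii) the integer optimum is an integer, and by (i) it exceeds the LP optimum by less than $1$.
\end{proof}

Our algorithms enlarge a free set $X_0$ until it is maximal. To \emph{fix} a variable is to add it to $X_0$. A variable $v\notin X_0$ is \emph{live} if $X_0\cup\{v\}$ is free. A variable that stops being live never becomes live again. In the rest of this section $\zip$ refers to the current face $P_{X_0}$.

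If a point $x^*\in P$ is given, we may start from its zero set. The bounds then hold with the support size of $x^*$ in place of $n$, and the output lies in that support, as FDT requires.

\paragraph{The upper bound in Theorem~\ref{det}.}
Split the variables into blocks of size at most $b=\lfloor\log_2\max(q,1/\eps)\rfloor$. In each round we take one block and fix a maximal subset of it that keeps $X_0$ free. If $q\ge1/\eps$, we find this subset by testing all subsets of the block. Otherwise we give the block the costs $1,2,4,\dots$ and give all other variables cost $0$. The optimum is less than $1/\eps$, so one call determines it by Lemma~\ref{face}(iii). Its binary digits are the values of an optimal solution on the block, and the zeros among them form the subset we want. After $\lceil n/b\rceil$ rounds $X_0$ is maximal.

\subsection{Proof of Theorem~\ref{upper}: The Randomized Algorithm}

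Assume $n\ge4$. Let $H=\sum_{m=1}^n1/m$, $R=\lceil2H\ln n\rceil+1$ and $K=\lfloor1/(6R\eps)\rfloor$. The algorithm of \cite{KUW} finds a maximal member of any down-closed family on $[n]$ in $O(\sqrt n)$ expected rounds of $n$ membership tests. By Lemma~\ref{face}(ii) it finds a point of $S$ for any finite gap. If $K<\log_2n$, then $\eps=\Omega(1/\log^3n)$ and this already proves the theorem. So assume $K\ge\log_2 n$.

For a set $X$ of unfixed variables let $\nu(X)=\zip(\chi^X)$.

\begin{lemma}\label{saturate}
Given $X$ with $\nu(X)\le K$, in $O(\log^2n)$ expected rounds of $n^3$ calls we can fix a subset $I\subseteq X$ so that no variable of $X$ remains live.
\end{lemma}
\begin{proof}
We repeatedly fix variables and remove them from $X$. Let $\rho=|X|-\nu(X)$. If $\rho=0$, then no variable of $X$ is live, by Lemma~\ref{face}(i), and we stop.

Otherwise order $X$ at random. Let $c^m$ be $R+1$ on the first $m$ variables, $R$ on the rest of $X$, and $0$ elsewhere. Let $I_m$ be the set of variables $v$ among the first $m$ with $\zip(c^m-\chi^{\{v\}})=\zip(c^m)$. An optimal solution for $c^m$ vanishes on $I_m$ and has at most $(1+1/R)\nu(X)$ ones in $X$. So we may fix $I_m$, and doing so multiplies $\nu$ by at most $1+1/R$. It lowers $\rho$ by at least $|I_m|$, because $\nu$ cannot decrease.

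Each increment $\zip(c^m)-\zip(c^{m-1})$ is $0$ or $1$, and the increments sum to $\nu(X)$. Hence exactly $\rho$ of them vanish. The $m$-th vanishes exactly when the $m$-th variable is in $I_m$. Given the set of the first $m$ variables, this has probability $|I_m|/m$. Thus $\sum_m\E|I_m|/m=\rho$, and so $\E\max_m|I_m|\ge\rho/H$. Since $|I_m|\le\rho$, with probability at least $1/(2H)$ some $I_m$ has size at least $\rho/(2H)$.

We try $n$ orders in one round, with at most $n^2$ calls each. With probability at least $1/2$ we find such an $I_m$. We then fix it and recompute $\nu$. After at most $R$ successful steps we have $\rho=0$, because $n(1-1/(2H))^R<1$. Throughout, $\nu\le eK$. So every optimum we need is at most $(R+1)eK<1/\eps$, and one call determines it by Lemma~\ref{face}(iii).
\end{proof}

The algorithm repeats the following phase.
\begin{enumerate}
\item Find the set $V$ of live variables. If it is empty, return $\chi^{[n]\setminus X_0}$.
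\item Order $V$ at random and find the longest prefix $X$ with $\nu(X)\le K$.
\item Apply Lemma~\ref{saturate} to $X$.
\end{enumerate}
Steps 1 and 2 take one round each. Let $u=|V|$. If $u\le K$, then $X=V$ and no variable remains live.

\begin{lemma}\label{phase}
If $u>K$, then with probability at least $1/2$ at least $s=\sqrt{uK}/4$ variables stop being live in the phase.
\end{lemma}
\begin{proof}
Suppose that fewer do. Then $m=|X|<s\le u/4$, so $X\ne V$ and $\nu(X)=K$. Some feasible solution vanishes on $X_0\cup I$, so $|X\setminus I|\ge K$. Hence there are $m<s$ and a set $J\subseteq[m]$ of $y\ge K$ positions with the following property. The variables in the positions $[m]\setminus J$ can be fixed, fixing them makes fewer than $s$ other variables stop being live, and the variables in the positions $J$ are all among those.

For given $m$ and $J$, condition on the variables in the positions $[m]\setminus J$. The property then has probability at most $(s/(u-s))^y$. There are at most $(es/K)^y$ sets $J$ of size $y$. Since $es^2/(K(u-s))\le e/12<1/4$, the total probability is at most $n\sum_{y\ge K}4^{-y}\le1/2$.
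\end{proof}

A phase that succeeds in this sense lowers $\sqrt u$ by at least $\sqrt K/8$. The expected number of phases is therefore $O(1+\sqrt{n/K})=O(1+\sqrt{\eps n}\log n)$. Together with Lemma~\ref{saturate}, this proves Theorem~\ref{upper}.

\section{A Lower Bound for Deterministic Algorithms}\label{sec:det}

\paragraph{Polytopes with decoys.}
Both lower bounds use the following construction. Let $1/\gamma\ge2$ be an integer, and let $G$ be the set of points of $[0,1]^n$ whose coordinates are multiples of $\gamma$. Take $S\subseteq\{0,1\}^n$ and a set of decoys $Y\subseteq G\cap[0,1)^n$. Let $\widehat Y$ be the set of non-integral points $x\in G$ with $x\ge y$ for some $y\in Y$. Define
\[
P(S,Y)=\conv(S\cup\widehat Y).
\]
The integral points of $P(S,Y)$ are exactly $S$, because every $0/1$ point is a vertex of the cube.

\begin{lemma}\label{gap}
Let $S\ne\emptyset$. Suppose $cy\ge(1-\eps/2)\zip(c)$ for all $y\in Y$ and all $c\ge0$ with $\|c\|_1\le n\,\zip(c)$. Then $P(S,Y)$ has gap at most $1+\eps$.
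\end{lemma}
\begin{proof}
For any $c\ge0$, replacing each $c_v$ by $\min(c_v,\zip(c))$ leaves the integer optimum unchanged and does not increase $cy$. So the inequality holds for all $c\ge0$. It extends from $Y$ to $\widehat Y$ and then to $P(S,Y)$. Finally, $(1-\eps/2)(1+\eps)\ge1$.
\end{proof}

The next lemma reduces a general call to a nonnegative cost vector and a single guess at a feasible solution.

\begin{lemma}\label{call}
For each LP call there are a \emph{weight} $w\ge0$ and a \emph{guess} $\hat z\in\{0,1\}^n$, depending only on the call and $\gamma$, with the following property. Suppose $\emptyset\ne Y'\subseteq Y$, $\hat z\notin S$, and
\[
\min_{y\in Y'}wy\le\min_{x\in Y\cup S}wx.
\]
Then the call has the same answer on $P(S,Y)$ as on $P(\emptyset,Y')$.
\end{lemma}
\begin{proof}
Order $G$ lexicographically by
\[
\Big(\sum_{v\in J_0}x_v+\sum_{v\in J_1}(1-x_v),\ cx,\ x_1,\dots,x_n\Big).
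\]
Since $G$ is finite, some linear function $c'x$ is strictly increasing in this order. Consider a nonempty polytope with vertices in $G$. The fixed variables define a face of it. So the answer to the call is the unique minimizer of $c'$ if that point respects $J_0$ and $J_1$, and otherwise the LP is infeasible. It suffices to show that the minimizer of $c'$ over $S\cup\widehat Y$ lies in $\widehat{Y'}$.

Let $w=\max(c',0)$, and let $\hat z$ indicate the negative entries of $c'$. Among the points of $G$ that dominate a given $x\in G$, the cheapest is $\max(x,\hat z)$, which costs $c'\hat z+wx$. So the cheapest point of $G$ that dominates a member of $Y\cup S$ is $\max(y,\hat z)$ for some $y\in Y'$. If this point is not integral, it is in $\widehat{Y'}$ and we are done.

If it is integral, it equals $\hat z$, because all entries of $y$ are below $1$. We have $\hat z\notin S\cup\widehat Y$, and every other point of $G$ costs at least $c'\hat z+\gamma\min_v|c'_v|$. This cost is attained by moving one coordinate of $\hat z$ a distance $\gamma$ into the cube. The resulting point is not integral. It still dominates $y$, whose entries are at most $1-\gamma$, so it lies in $\widehat{Y'}$.
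\end{proof}

\paragraph{The adversary.}
We now prove the lower bound in Theorem~\ref{det}. Set
\[
\eta=\frac1{\lceil6n/\eps\rceil},\qquad M=\frac{n^3}{\eta^2},\qquad\gamma=\frac\eta M,\qquad D=\frac{3qn^2}\eta,\qquad\Lambda=\frac{2D}\eta.
\]
At least one round is needed, since $P$ could be any single $0/1$ point. Also $\log\Lambda=O(\log(q/\eps))$. So it suffices to defeat an algorithm with $r\ge1$ nonempty rounds when $\Lambda^{r+1}\le2^n$. Let $s_i=\Lambda^{r+1-i}$ and $\alpha_i=1-(n+1-i)\eta$. For $1\le i\le r$ we have $\alpha_i<1$ and $(1+\eta)\alpha_i\le\alpha_{i+1}\le1$.

With a weight $w$ we associate the halfspaces $\{z:wz\le j\eta w_v\}$, for $v\in[n]$ and integers $0\le j\le n/\eta$. For every $z\in\{0,1\}^n$, one of these right-hand sides lies between $wz$ and $(1+\eta)wz$. Indeed, if $z\ne0$ we can take $v$ to be a heaviest variable in its support.

The adversary maintains sets $\{0,1\}^n=S_0\supseteq S_1\supseteq\cdots$. In round $i$ it starts from $S_{i-1}$ and deletes the guesses of the calls. Then, while some halfspace of one of these calls contains at least one but fewer than $s_i$ remaining points, it deletes those points. What is left is $S_i$. Each halfspace is emptied at most once, so the round deletes at most $Ds_i$ points. At the end the adversary deletes the algorithm's output from $S_r$ and calls the result $S$. For $0\le i\le r$,
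\begin{equation}\label{deleted}
|S_i\setminus S|\le D\sum_{l=i+1}^{r+1}s_l\le2Ds_{i+1}=\eta s_i.
\end{equation}
Since $\eta s_0<2^n$, none of these sets is ever empty.

Next we describe the answers in round $i$. For a call with weight $w$, let $\omega=\min_{z\in S_i}wz$. Choose a halfspace of the call with right-hand side in $[\omega,(1+\eta)\omega]$, and let $Q$ be its intersection with $S_i$. Then $Q$ is nonempty, so $|Q|\ge s_i$. Choose an average $\bar y$ of $M$ points of $Q$, with repetition allowed, that is within $\eta/n$ of the centroid of $Q$ in every coordinate. By Chebyshev's inequality a random sample fails to give one with probability at most $n^3/(4M\eta^2)<1$. Put $\alpha_i\bar y$ into a set $Y_i$. After doing this for every call of the round, the adversary answers according to $P(\emptyset,Y_1\cup\dots\cup Y_i)$.

\paragraph{The final instance.}
Let $P=P(S,Y_1\cup\dots\cup Y_r)$, and consider a call in round $i$. Its decoy has weight at most $\alpha_i(1+\eta)\omega\le\alpha_{i+1}\omega$. Every point of $S$, and every point of $Y_l$ with $l>i$, has weight at least $\alpha_{i+1}\omega$. The guess is not in $S$. By Lemma~\ref{call} the adversary's answer was correct for $P$.

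By \eqref{deleted}, the centroid of $Q$ dominates $1-\eta$ times the centroid of $Q\cap S$. So if $c\ge0$ and $\|c\|_1\le n\,\zip(c)$, then
\[
c(\alpha_i\bar y)\ge(1-n\eta)(1-2\eta)\zip(c)\ge(1-\eps/2)\zip(c).
\]
By Lemma~\ref{gap}, $P$ has gap at most $1+\eps$. The output is not in $S$, so Theorem~\ref{det} is proved.

\section{A Lower Bound for Randomized Algorithms}\label{sec:rand}

In this section we prove Theorem~\ref{lower}. The instance must now be chosen before any call is seen. Set
\[
\lambda=\lceil\ln n\rceil,\qquad B=\lceil36\lambda^2/\eps\rceil,\qquad L=12\ln q,\qquad r=\Big\lfloor\frac1{256}\sqrt{\frac n{BL}}\Big\rfloor .
\]
One round is always needed. So we may assume $r\ge2$, and we must show that $r-1$ rounds are not enough. The remaining parameters are
\begin{gather*}
p=\frac1{32r},\qquad\sigma=\Big\lfloor\frac n{16r}\Big\rfloor,\qquad\theta_j=4j\sigma,\qquad N_j=\lceil(1-p)^{-\theta_j}\rceil,\\
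k=\Big\lceil\log_2\frac{4n}\sigma\Big\rceil,\qquad b_m=\frac{2^{-m}n}{2r},\qquad\kappa=\frac{8p}B.
\end{gather*}
We have $n\ge2^{16}r^2BL$ and $\sigma\ge n/(32r)$, so $2^k\le256r\le\sqrt n$. It follows that
\begin{equation}\label{par}
\theta_r\le n/4,\qquad k\le\lambda,\qquad2^{-k}n\le\sigma/4,\qquad b_k\ge128BL,\qquad p\sigma\ge64BL.
\end{equation}
For $c\ge0$, let $\tail_j(c)$ be the sum of all but the $\theta_j-2\sigma$ largest entries of $c$.

We use three standard facts.
\begin{itemize}
\item \emph{Chernoff bounds.} A sum of independent $[0,1]$ variables with mean at most $a$ exceeds $2a$ with probability at most $e^{-a/3}$. If the mean equals $a$, the sum is below $a/2$ with probability at most $e^{-a/8}$.
\item \emph{The Loomis--Whitney inequality for product measures} \cite{Fin}. Suppose an event in a product of $B$ finite probability spaces has probability $a$, and its projection that omits the $i$-th factor has probability $a_i$. Then $\prod_ia_i\ge a^{B-1}$.
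\item \emph{Counting halfspaces} \cite{Mur}. For $n\ge2$, halfspaces cut out at most $2^{n^2}$ subsets of $\{0,1\}^n$.
\end{itemize}

\paragraph{The feasible solutions.}
Let $\mu$ be the distribution of a subset of $[n]$ that contains each element independently with probability $p$. For $j\in[r]$, the family $\F_j$ is a list of $n^3N_j$ samples from $\mu$, divided into $n^3$ \emph{batches} of $N_j$ samples. All samples are independent.

A tuple $(E_1,\dots,E_r)$ of sets is \emph{valid} if each $E_j$ can be split into color classes $E_j^1,\dots,E_j^k$ such that
\begin{itemize}
\item $|E_j^m|\le b_m$ for all $j$ and $m$, and
\item for each color $m$, the sets $E_1^m,\dots,E_r^m$ are pairwise disjoint.
\end{itemize}
The \emph{cost} of a tuple is $c(E_1\cup\dots\cup E_r)$. Let $S$ consist of the incidence vectors of the unions of valid tuples with $E_j\in\F_j$ for all $j$. A valid tuple covers each element at most $k$ times, and its union has at most $n/2$ elements. The first property is what the decoys will need. We enforce it through colors because this lets us alter one set without disturbing the others.

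To add elements to the $j$-th set of a colored tuple we use \emph{first-fit}. Let $T^0=[n]$, and let $T^m=\bigcup_{l\ne j}E_l^m$ for $m\in[k]$. Then $|T^m|\le2^{-m}n$. A new element $v\notin T^k$ gets the least color $m$ with $v\notin T^m$. This preserves disjointness, and an element that gets color $m$ lies in $T^{m-1}$.

\begin{lemma}\label{nonempty}
$S\neq\emptyset$ with probability at least $1-re^{-n^3/2}$.
\end{lemma}
\begin{proof}
Start with empty sets and choose $E_1,\dots,E_r$ in order. At step $j$ a sample from $\mu$ misses $T^k$ with probability at least $(1-p)^\sigma\ge1/N_j$. Given this, its expected intersection with $T^{m-1}$ is at most $b_m/8$. By the Chernoff bound, first-fit respects all the bounds $b_m$ with probability at least $1/2$. So $\F_j$ has no usable set with probability at most $e^{-n^3/2}$.
\end{proof}

\paragraph{Repairing one set.}
The next lemma is the reason the gap is small. It says that if a batch has even a small chance of reaching some cost, then it almost certainly reaches a slightly larger one.

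\begin{lemma}\label{repair}
Fix $j\in[r]$, $c\ge0$, a real number $\tau$, and arbitrary families for the indices other than $j$. Let $\phi(E)$ be the least cost of a valid tuple whose $j$-th set is $E$ and whose other sets come from those families. Then
\[
\mu(\phi\le\tau)\ge e^{-L}/N_j\quad\text{implies}\quad\mu\big(\phi\le\tau+\kappa\tail_j(c)\big)\ge e^{L}/N_j.
\]
\end{lemma}
\begin{proof}
Let $X$ consist of the $\theta_j-\sigma$ most expensive elements, and write $t=\tail_j(c)$. The elements outside $X$ cost at most $t$ in total and at most $t/\sigma$ each. For each $E$ with $\phi(E)\le\tau$ fix a colored tuple that attains $\phi(E)$. This determines the color classes $E^m$ of $E$ and the sets $T^m$.

Assign each element independently to a uniformly random one of $B$ blocks $W_1,\dots,W_B$. We say that this partition \emph{suits} $E$ if every block $W$ satisfies
\begin{enumerate}
\item[(i)] $|E^m\setminus W|\le(1-\frac1{2B})b_m$ for $1\le m\le k$,
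\item[(ii)] $|T^m\cap W|\le2^{1-m}n/B$ for $0\le m\le k$, and
\item[(iii)] $c(W\setminus X)\le2t/B$.
\end{enumerate}
By \eqref{par} and the Chernoff bounds, each of these $B(2k+2)$ conditions fails with probability at most $e^{-L}$. For (i) we first pad $E^m$ to size $\lfloor b_m\rfloor$. For (iii), which is trivial if $t=0$, we measure costs in units of $t/\sigma$. So the partition suits each $E$ with probability at least $1/2$. By averaging, we can fix a partition for which the family $\mathcal A$ of suited sets has
\[
\mu(\mathcal A)\ge\frac{e^{-L}}{2N_j}\ge\tfrac14e^{-L}(1-p)^{\theta_j}.
\]

Draw $E'$ from $\mu$. Let $a_i$ be the probability that $E'$ agrees outside $W_i$ with some member of $\mathcal A$. The Loomis--Whitney inequality gives
\[
\prod_{i=1}^Ba_i(1-p)^{|X\cap W_i|}\ge\mu(\mathcal A)^{B-1}(1-p)^{\theta_j-\sigma}.
\]
Hence some block $W=W_i$ satisfies
\begin{equation}\label{block}
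a_i(1-p)^{|X\cap W|}\ge\tfrac14e^{-L}(1-p)^{\theta_j-\sigma/B}.
\end{equation}

Condition on a value of $E'\setminus W$ that equals $E\setminus W$ for some $E\in\mathcal A$. Choose one such $E$, with its tuple, and let $F=E'\cap W$. By (ii) and \eqref{par} we have $|T^k\cap W|\le\sigma/(2B)$. So $F$ misses $X\cup T^k$ with probability at least $(1-p)^{|X\cap W|+\sigma/(2B)}$.

Condition on this as well. By (iii), $\E\,c(F)\le2pt/B=\kappa t/4$. By (ii), $\E|F\cap T^{m-1}|\le p\,2^{2-m}n/B=b_m/(4B)$. By Markov's inequality and the Chernoff bound, with probability at least $1/2$ we have
\[
c(F)\le\kappa t\qquad\text{and}\qquad|F\cap T^{m-1}|\le\frac{b_m}{2B}\quad\text{for all }m\in[k].
\]
In that case keep the colors on $E\setminus W$ and color $F$ by first-fit. By (i), the tuple with $E'$ in place of $E$ is valid, and it costs at most $\tau+\kappa t$. Multiplying the probabilities and using \eqref{block} and \eqref{par}, we get
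\[
\mu(\phi\le\tau+\kappa t)\ge\tfrac18e^{-L}(1-p)^{\theta_j-\sigma/(2B)}\ge\frac{e^{-L+p\sigma/(2B)}}{8N_j}\ge\frac{e^L}{N_j}.\qedhere
\]
\end{proof}

\paragraph{Averaging out the later families.}
We define finite sets $A_r,\dots,A_1\subseteq[0,1]^n$ such that $A_l$ is a function of $\F_1,\dots,\F_l$. Let $A_r=S$. Given $\F_1,\dots,\F_{l-1}$, the set $A_{l-1}$ consists of all vectors that can be obtained as follows.
\begin{enumerate}
\item Choose a set $\mathcal E$ of outcomes of $\F_l$ with probability at least $q^{-4}$.
\item For each outcome in $\mathcal E$ choose a point $y'$ of the corresponding set $A_l$.
\item Round each coordinate of $\E[y'\mid\mathcal E]$ down to a multiple of $n^{-4}$.
\end{enumerate}
Let $f_l(c)=\min_{y\in A_l}cy$. For fixed $\F_1,\dots,\F_{l-1}$ and $c\ge0$,
\begin{equation}\label{monotone}
\Pr\big[f_l(c)<f_{l-1}(c)\big]<q^{-4}.
\end{equation}
Otherwise we could use this event as $\mathcal E$, with minimizers as $y'$, and obtain a point of $A_{l-1}$ that costs less than $f_{l-1}(c)$.

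\begin{lemma}\label{batch}
Fix $l\in[r]$, the families $\F_1,\dots,\F_l$, a point $y\in A_l$ and $c\ge0$. For each $j>l$ use a single random batch in place of $\F_j$. With probability at least $1-(r-l)/(2r)$ there is a valid tuple of cost at most
\[
cy+\kappa\sum_{j>l}\tail_j(c)+2(r-l)n^{-4}\|c\|_1.
\]
\end{lemma}
\begin{proof}
We use downward induction on $l$. The case $l=r$ holds because $A_r=S$. Assume the statement for $l$, and let $y\in A_{l-1}$ be obtained from $\mathcal E$ and $y'$. Then $\E[cy'\mid\mathcal E]\le cy+n^{-4}\|c\|_1$ and $0\le cy'\le\|c\|_1$. Let $\mathcal E'$ be the part of $\mathcal E$ on which $cy'\le cy+2n^{-4}\|c\|_1$. By Markov's inequality, $\Pr[\mathcal E']\ge q^{-4}n^{-4}/2$. Put
\[
\tau=cy+\kappa\sum_{j>l}\tail_j(c)+2(r-l+1)n^{-4}\|c\|_1.
\]
For given batches at the indices $j>l$, let $\psi$ be the probability, over $\F_l$ conditioned on $\mathcal E'$, that some valid tuple costs at most $\tau$. By induction $\E\psi\ge1-(r-l)/(2r)$. Hence $\psi\ge1/(4r)$ with probability at least $1-(r-l)/(2r)-1/(4r)$.

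Fix batches with $\psi\ge1/(4r)$. Together with $\F_1,\dots,\F_{l-1}$ they define the function $\phi$ of Lemma~\ref{repair} for the index $l$. With probability at least $q^{-4}n^{-4}/(8r)$, the family $\F_l$ contains a set with $\phi\le\tau$. It has $n^3N_l$ members and $8r\le n\le q$, so a union bound gives $\mu(\phi\le\tau)\ge q^{-12}/N_l=e^{-L}/N_l$. By Lemma~\ref{repair}, a single batch at index $l$ contains a set with $\phi\le\tau+\kappa\tail_l(c)$, except with probability $\exp(-e^L)\le1/(4r)$. This proves the statement for $l-1$.
\end{proof}

\begin{lemma}\label{allc}
With probability at least $1-r2^{n^2-n^3}$, for all $l\in[r]$ and all $c\ge0$,
\begin{equation}\label{inner}
\zip(c)\le f_l(c)+\kappa\sum_{j>l}\tail_j(c)+n^{-3}\|c\|_1.
\end{equation}
\end{lemma}
\begin{proof}
Fix $l$ and $\F_1,\dots,\F_l$. We may assume $A_l\ne\emptyset$. For each $c$, consider the set of $z\in\{0,1\}^n$ for which $cz$ is at most the right side of \eqref{inner}. The later families provide $n^3$ independent trials of the experiment in Lemma~\ref{batch}, and each succeeds with probability at least $1/2$. So $S$ misses this set with probability at most $2^{-n^3}$. As $c$ varies, at most $2^{n^2}$ different sets occur. A union bound over these sets and over $l$ finishes the proof.
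\end{proof}

\paragraph{The decoys.}
For $l\in[r]$ we define two more sets of vectors.
\begin{itemize}
\item $D_l$ consists of all sums $\sum_{j>l}\chi^{U_j}$ with $U_j\subseteq[n]$ and $|U_j|=n-\theta_j+2\sigma$. Its cheapest member costs $\sum_{j>l}\tail_j(c)$, so it pays for the middle term in \eqref{inner}.
\item $\Pi_l$ consists of all sums $\sum_{j<l}\chi^{E_j}$ with $E_j\in\F_j$ whose entries are all at most $k$. Let $\pi_l(c)$ be the cost of its cheapest member. This is a penalty that makes later decoys more expensive.
\end{itemize}
Dropping the last summand from a member of $\Pi_{l+1}$ gives a member of $\Pi_l$. The first $r-1$ sets of a valid tuple give a member of $\Pi_r$. So for $c\ge0$,
\begin{equation}\label{penalty}
\pi_{l+1}(c)\ge\pi_l(c)+\min_{E\in\F_l}c(E)\qquad\text{and}\qquad\pi_r(c)\le k\,\zip(c).
\end{equation}
With $\beta=8\lambda/B$ and $\alpha=1-9\lambda^2/B$, the decoys of level $l$ are the Minkowski sum
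\[
Y_l=\alpha\,(A_l+\kappa D_l+\beta\,\Pi_l).
\]
This set is a function of $\F_1,\dots,\F_l$. Its cheapest member costs
\begin{equation}\label{h}
h_l(c)=\alpha\Big(f_l(c)+\kappa\sum_{j>l}\tail_j(c)+\beta\pi_l(c)\Big).
\end{equation}
The coordinates of a decoy are multiples of $\gamma=1/(4rB^2n^4)$. They are at most
\begin{equation}\label{belowone}
\alpha(1+\kappa r+\beta k)\le(1-9\lambda^2/B)(1+9\lambda^2/B)<1.
\end{equation}
Our random instance is $P=P(S,Y_1\cup\dots\cup Y_r)$.

\begin{lemma}\label{good}
With probability at least $0.99$, the set $S$ is nonempty and $P$ has gap at most $1+\eps$.
\end{lemma}
\begin{proof}
The conclusions of Lemmas~\ref{nonempty} and~\ref{allc} hold together with probability at least $0.99$. We have $\alpha\ge1-\eps/4$, and $n^{-2}\le\eps/4$ because $B\le n$. If $c\ge0$ and $\|c\|_1\le n\,\zip(c)$, then \eqref{inner} and \eqref{h} give
\[
h_l(c)\ge\alpha(1-n^{-2})\zip(c)\ge(1-\eps/2)\zip(c).
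\]
Now apply Lemma~\ref{gap}.
\end{proof}

\paragraph{One family per round.}
We first show that for a weight chosen without knowledge of $\F_l$, the penalty grows by enough to offset the term that \eqref{h} loses between levels $l$ and $l+1$.

\begin{lemma}\label{pay}
Fix $l<r$ and $w\ge0$. Except with probability $q^{-4}$, every $E\in\F_l$ satisfies $\beta\,w(E)\ge\kappa\tail_{l+1}(w)$.
\end{lemma}
\begin{proof}
Sort the elements by decreasing weight and let $X_m$ consist of the first $m$. Let $U=[n]\setminus X_{\theta_l+2\sigma}$, so that $w(U)=\tail_{l+1}(w)$. Take $m=\theta_l+2\sigma+s\le n$ with $s\ge1$. For $E$ drawn from $\mu$,
\[
\E\,n^{-|E\cap X_m|}=(1-p+p/n)^m\le2(1-p)^m.
\]
By Markov's inequality,
\[
\Pr\big[|E\cap X_m|\le ps/\ln n\big]\le2e^{ps}(1-p)^m\le2(1-p)^{\theta_l}e^{-2p\sigma}.
\]
Summed over all $m$ and all members of $\F_l$, this is at most $4n^4e^{-2p\sigma}\le q^{-4}$. Outside these events, $|E\cap X_m|\ge(p/\lambda)|U\cap X_m|$ for every $m\in[n]$ and $E\in\F_l$. The vector $w$ is a nonnegative combination of the vectors $\chi^{X_m}$, so $w(E)\ge(p/\lambda)w(U)$. Finally, $\beta p/\lambda=\kappa$.
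\end{proof}

\begin{lemma}\label{hide}
Fix $i\in[r]$, the families $\F_1,\dots,\F_{i-1}$, a weight $w\ge0$ and a point $\hat z\in\{0,1\}^n$. Except with probability $2rq^{-4}$, we have $\hat z\notin S$ and
\[
h_i(w)\le h_{i+1}(w)\le\dots\le h_r(w)\le\zip(w).
\]
\end{lemma}
\begin{proof}
Let $i\le l<r$. By \eqref{monotone}, \eqref{penalty} and Lemma~\ref{pay}, except with probability $2q^{-4}$ we have both $f_{l+1}(w)\ge f_l(w)$ and
\[
\beta\pi_{l+1}(w)\ge\beta\pi_l(w)+\kappa\tail_{l+1}(w).
\]
Then $h_{l+1}(w)\ge h_l(w)$ by \eqref{h}. By \eqref{penalty} and \eqref{belowone}, we always have $h_r(w)\le\alpha(1+\beta k)\zip(w)\le\zip(w)$.

If $\hat z\in S$, then its support has at most $n/2$ elements and contains a member of $\F_r$. This has probability at most $n^3N_r(1-p)^{n/2}\le2n^3e^{-pn/4}\le q^{-4}$, by \eqref{par}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Take an algorithm with $r-1$ rounds and fix its random choices. Consider a simulated run in which round $i$ is answered according to $P(\emptyset,Y_1\cup\dots\cup Y_i)$. In this run the calls of round $i$, and hence their weights and guesses, are functions of $\F_1,\dots,\F_{i-1}$. The output is a function of $\F_1,\dots,\F_{r-1}$.

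Apply Lemma~\ref{hide} to every call of the simulated run. Apply it once more with $i=r$, $w=0$ and the output as $\hat z$. All its conclusions hold except with probability $rq\cdot2rq^{-4}\le0.01$. Suppose they hold and $S\ne\emptyset$. Then each call of round $i$ satisfies the hypotheses of Lemma~\ref{call} with $Y'=Y_1\cup\dots\cup Y_i$. So the simulated run is the true run on $P$, and its output is not in $S$.

The algorithm also fails when $S=\emptyset$. Hence it succeeds on our random instance with probability at most $0.01$, for each fixing of its random choices. By Lemma~\ref{good}, an algorithm as in the theorem would succeed with probability at least $0.99/2$. Such an algorithm therefore needs at least $r$ rounds. Since $BL=O(\log^2n\,\log q/\eps)$, the theorem follows.
\end{proof}

\section{Concluding Remarks}

The lower bounds concern finding any feasible solution. They therefore apply to every algorithm built from LP calls that outputs a convex combination of feasible solutions, whatever its approximation factor. The vertices of the instances in Section~\ref{sec:rand} have coordinates of $O(\log n)$ bits, so the difficulty there is not one of numerical precision.

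Some restriction on the LPs is necessary. Suppose one LP may contain $n$ copies $x^1,\dots,x^n\in P$, linked by the constraints $x^l_j\le g\,x^j_j$ for $j<l$. By Lemma~\ref{face}(i), the minimum of a coordinate over a face $P_X$ is either $0$ or at least $1/g$. So if we minimize $(x^1_1,\dots,x^n_n)$ lexicographically, each linking constraint either fixes a variable to zero or is redundant. The zeros of the optimum form a maximal free set, and a single LP has done the work of DomToIP.

The branching LP of FDT links two scaled copies of $P$, so it is not an LP call in our sense. We do not know whether our lower bounds hold for a bounded number of linked copies, or even for one copy with added constraints. They also say nothing about algorithms that read an explicit constraint matrix. Finally, for polynomial $q\ge n^3$ the bounds in Theorems~\ref{upper} and~\ref{lower} differ by a factor of $O(\log^{9/2}n)$, and the exact power of the logarithm remains open.

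\end{document}
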